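\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{On the maximum dimension of complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} The dimension of a simple game is the least number of weighted games whose intersection is the game. Kurz constructed complete simple games with $n$ voters of two types and dimension $\Omega(2^{n/2}/n^{3/2})$. We show that the maximum dimension for two types has order exactly $2^{n/2}/\sqrt n$. More generally, for every fixed number $t\ge 2$ of types it is $\Theta\big((2^n/n)^{1-1/t}\big)$, with constants depending on $t$. If the number of types is unrestricted, the maximum dimension of a complete simple game is $O(2^n/n^{5/2})$, and this bound is attained up to a factor $O(\log^2 n)$.}

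\section{Introduction}
\noindent
A simple game specifies which coalitions of $n$ voters can pass a proposal. If this can be decided by comparing a sum of individual weights with a quota, the game is weighted. In general several such comparisons have to succeed simultaneously, and the least number that suffices is the dimension of the game, see \cite{taylor}. Olsen, Kurz, and Molinero \cite{okm} constructed simple games of dimension at least $\frac1n\binom{n}{\lfloor n/2\rfloor}$, which has order $2^n/n^{3/2}$. Olsen \cite{olsen} bounded the dimension of every simple game by the size of a binary covering code of radius one, which gives $O(2^n/n)$. In a complete simple game the voters can be ranked by their influence, and voters of equal rank are said to have the same type. Freixas and Puente \cite{freixas} asked how fast the dimension can grow in this class. O'Dwyer and Slinko \cite{odwyer} obtained exponential growth with an unbounded number of types, and Kurz \cite[Theorem 3.7]{kurz} showed that two types suffice. Write $D_t(n)$ for the maximum dimension of a complete simple game with $n$ voters of at most $t$ types, and $D(n)$ for the maximum without a restriction on the types. Kurz's lower bound for $D_2(n)$ is the size of a constant weight code and has order $2^{n/2}/n^{3/2}$, while \cite[Lemma 3.1]{kurz} implies $D_t(n)\le 2^{(1-1/t)n}$. The counting argument used in \cite{kurz} for the Boolean dimension also gives $D(n)=\Omega(2^n/n^{7/2})$, since there are $2^{\Omega(2^n/n^{3/2})}$ complete simple games and only $2^{O(n^2)}$ weighted ones. We are not aware of better published bounds for complete simple games.

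Here we determine the order of magnitude of $D_t(n)$ for every fixed $t\ge2$:
$$
  D_t(n)=\Theta\Big(\big(2^n/n\big)^{1-1/t}\Big),
$$
with constants depending on $t$ (Theorem~\ref{thm_t}). For $t=2$ this improves Kurz's lower bound by a factor of order $n$ and shows that only a constant factor is left to gain; Theorem~\ref{thm_two} gives explicit constants. For an unrestricted number of types we prove in Theorem~\ref{thm_all} that
$$
  c\cdot\frac{2^n}{n^{5/2}\log^2 n}\le D(n)\le c'\cdot\frac{2^n}{n^{5/2}}
$$
for large $n$ and absolute constants $c,c'>0$. In view of \cite{okm}, completeness thus lowers the worst-case dimension by a factor of order at least $n$.

Section~\ref{sec_prelim} fixes the notation and states the known results that we use. Section~\ref{sec_results} contains the proofs, first for a fixed and then for an unrestricted number of types.

\section{Preliminaries}
\label{sec_prelim}

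The set of voters is $N=\{1,\dots,n\}$, and its subsets are called \emph{coalitions}. For $S\subseteq N$ and $w\in\mathbb R^n$ we put $w(S)=\sum_{x\in S}w_x$ and $\sigma(S)=\sum_{x\in S}x$. Logarithms are to base $2$, and vectors are compared componentwise.

\begin{Definition}
A \emph{simple game} is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. We write $x\sqsupset y$ if $v(S\cup\{x\})\ge v(S\cup\{y\})$ for all $S\subseteq N\setminus\{x,y\}$. The game is \emph{complete} if any two voters are comparable in the preorder $\sqsupset$.
\end{Definition}

The equivalence classes $N_1,\dots,N_t$ of this preorder are the \emph{types of voters} of a complete simple game. We number them from the strongest to the weakest. For this or any other ordered partition of $N$ we put $n_j=\#N_j$ and
$$
  s(S)=\big(s_1(S),\dots,s_t(S)\big),\qquad s_j(S)=\#\big(S\cap(N_1\cup\dots\cup N_j)\big).
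$$
If $s(S)\le s(T)$, then $S$ arises from $T$ by deleting voters and by replacing voters with voters of the same or a later class. Hence, in a complete simple game,
\begin{equation}
  \label{eq_shift}
  T\text{ losing and }s(S)\le s(T)\quad\Longrightarrow\quad S\text{ losing}.
\end{equation}

\begin{Definition}
A simple game is \emph{weighted} if there are a quota $q>0$ and weights $w\in\mathbb R_{\ge0}^n$ such that the winning coalitions are those with $w(S)\ge q$. The \emph{dimension} $\dim v$ of a simple game $v$ is the least number of weighted games whose pointwise minimum is $v$.
\end{Definition}

It is convenient to view the dimension as a covering number. A \emph{cut} of $v$ is a pair $[q;w]$ with $q>0$ and $w\in\mathbb R^n_{\ge0}$ such that every coalition $S$ with $w(S)<q$ is losing in $v$. We say that the cut \emph{covers} these coalitions. Since $v(N)=1$, every cut defines a weighted game. So $\dim v$ is the least number of cuts that together cover all losing coalitions or, equivalently, all inclusion-maximal ones. A single losing coalition $T$ is always covered by the cut with quota $1$, weight $0$ on $T$, and weight $1$ elsewhere.

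For a fixed number of types our lower bounds rest on the criterion of Kurz and Napel.

\begin{Lemma}
\label{lem_criterion}
(\cite[Observation 1]{napel}, see also \cite{odwyer})\\
Let $\mathcal T$ be a family of losing coalitions of a simple game $v$. Suppose that for all distinct $T,T'\in\mathcal T$ there are winning coalitions $X,X'$ with $X\cup X'=T\cup T'$ and $X\cap X'=T\cap T'$. Then $\dim v\ge\#\mathcal T$.
\end{Lemma}

Indeed, every cut $[q;w]$ satisfies $w(T)+w(T')=w(X)+w(X')\ge 2q$, so it covers at most one member of $\mathcal T$.

We estimate binomial coefficients by the de Moivre--Laplace formula \cite[Chapter VII]{feller}: as $m\to\infty$, uniformly for integers $y=O(m^{3/5})$,
\begin{equation}
  \label{eq_llt}
  \binom{m}{\lfloor m/2\rfloor+y}=(1+o(1))\cdot 2^m\sqrt{\frac{2}{\pi m}}\;e^{-2y^2/m}.
\end{equation}
The following four results are needed only when the number of types is unrestricted. A family $\mathcal F\subseteq 2^N$ \emph{shatters} a set $I\subseteq N$ if every subset of $I$ equals $S\cap I$ for some $S\in\mathcal F$.

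\begin{Lemma}
\label{lem_tools}
\leavevmode
\begin{itemize}
\item[(a)] (\cite{sperner}) An antichain of subsets of an $m$-set has at most $\binom{m}{\lfloor m/2\rfloor}$ members.
\item[(b)] (\cite[Corollary 8]{cooper} for radius $2$, after taking complements) There is an absolute constant $\gamma$ such that every set $U$ of size $m\ge1$ has a family $\mathcal D$ of at most $\gamma 2^m/m^2$ subsets with the following property: each $B\subseteq U$ contains some $C\in\mathcal D$ with $\#(B\setminus C)\le2$.
\item[(c)] (\cite{sauer,shelah}) If $\mathcal F\subseteq2^N$ shatters no set of size $d$, then $\#\mathcal F\le\sum_{i<d}\binom ni$.
\item[(d)] (\cite{buck}) The complement of $m$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i\le n}\binom mi\le(m+1)^n$ connected components.
\end{itemize}
\end{Lemma}

\section{Results}
\label{sec_results}

We start with upper bounds. The first bound of the next lemma is implicit in \cite[Lemma 3.1]{kurz}. The second combines that construction with Olsen's idea \cite{olsen} of treating the neighbours of a codeword together. Completeness is what allows both savings to be made in the same cut.

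\begin{Lemma}
\label{lem_upper}
A complete simple game $v$ with types $N_1,\dots,N_t$ satisfies
$$
  \dim v\le 2^{n-n_t}\qquad\text{and}\qquad \dim v\le\frac{4}{n_t}\cdot 2^{n-n_i}\quad\text{for all }1\le i<t.
$$
\end{Lemma}
\begin{proof}
For each losing $R\subseteq N\setminus N_t$ let $b$ be the largest size of a set $B\subseteq N_t$ for which $R\cup B$ is losing. Take quota $b+1$, weight $0$ on $R$, weight $1$ on $N_t$, and weight $b+1$ elsewhere. This is a cut, and it covers every losing $T$ with $T\setminus N_t=R$. The first bound follows.

Now fix $i<t$. Put $r=\lfloor\log n_t\rfloor$, choose a surjection $\lambda\colon N_t\to\mathbb F_2^r$, and let $\mathcal D$ consist of the sets $C\subseteq N_t$ with $\sum_{x\in C}\lambda(x)=0$, as in a Hamming code. Then $\#\mathcal D=2^{n_t-r}\le 2\cdot2^{n_t}/n_t$. Every $B\subseteq N_t$ differs from some member of $\mathcal D$ in exactly one voter: add or remove a voter $x$ with $\lambda(x)=\sum_{y\in B}\lambda(y)$.

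Fix $R\subseteq N\setminus(N_i\cup N_t)$ and $C\in\mathcal D$, and put $c=\#C$. There are at most $2\cdot 2^{n-n_i}/n_t$ pairs $(R,C)$. So it suffices to cover by two cuts all losing coalitions $R\cup A\cup B$ in which $A\subseteq N_i$ and $B\subseteq N_t$ differs from $C$ in exactly one voter.

First consider those with $B\supset C$. If there are any, let $T$ be one for which $a=\#A$ is largest. Take the quota $q=(a+1)(n+1)$ and the weights
$$
  0\text{ on }R\cup C,\qquad n+1\text{ on }N_i,\qquad n\text{ on }N_t\setminus C,\qquad q\text{ elsewhere}.
$$
The coalitions under consideration have weight at most $a(n+1)+n<q$. Conversely, let $S$ have weight less than $q$, so that $S\subseteq R\cup N_i\cup N_t$. With $a'=\#(S\cap N_i)$ and $y=\#(S\cap(N_t\setminus C))$ we have $a'\le a$ and
$$
  n(a'+y)\le q-1=(a+1)n+a<(a+2)n.
$$
Hence $a'+\#(S\cap N_t)\le a'+y+c\le a+c+1$. This gives $s(S)\le s(T)$, and $S$ is losing by \eqref{eq_shift}.

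Next consider those with $B\subset C$. If there are any, then $c\ge1$, and again we let $T$ be one for which $a=\#A$ is largest. Take the quota $q=(a+1)c$ and the weights
$$
  0\text{ on }R,\qquad c\text{ on }N_i,\qquad 1\text{ on }C,\qquad q\text{ elsewhere}.
$$
The coalitions under consideration have weight at most $ac+c-1<q$. Conversely, let $S$ have weight less than $q$, so that $S\subseteq R\cup N_i\cup C$. Put $a'=\#(S\cap N_i)$ and $b'=\#(S\cap C)$. Either $a'=a$ and $b'\le c-1$, or $a'\le a-1$ and $b'\le c$. In both cases $a'\le a$ and $a'+b'\le a+c-1$. So $s(S)\le s(T)$, and $S$ is losing.
\end{proof}

\begin{Proposition}
\label{prop_upper}
For fixed $t\ge2$ and all sufficiently large $n$ we have $D_t(n)\le(4t\cdot2^n/n)^{1-1/t}$.
\end{Proposition}
\begin{proof}
The bound increases with $t$, and games with one type have dimension $1$. So it suffices to consider a game $v$ with exactly $t\ge2$ types. The product of the $t$ bounds of Lemma~\ref{lem_upper} is
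$$
  (\dim v)^t\le\left(4\cdot 2^n/n_t\right)^{t-1},
$$
which settles the case $n_t\ge n/t$.

Let $n_t<n/t$. Some $i<t$ has $n_i\ge(n-n_t)/(t-1)$, so $\dim v\le h(n_t)$ with $h(x)=\frac4x\cdot2^{n-(n-x)/(t-1)}$. Since $\log h$ is convex, $h(n_t)$ is at most the larger of
$$
  h(1)=4\cdot 2^{n-(n-1)/(t-1)}\qquad\text{and}\qquad h(n/t)=\frac{4t}{n}\cdot2^{(1-1/t)n}.
$$
For large $n$ both are below the claimed bound.
\end{proof}

We turn to lower bounds. As in \cite{kurz,odwyer}, we make two losing coalitions winning by exchanging one strong voter for two weaker ones. The constructions in those papers use losing coalitions that all have the same vector $s(T)$. We place many such vectors on a lattice in such a way that their contributions add up.

\begin{Definition}
Let $N_1,\dots,N_t$ be an ordered partition of $N$. Two coalitions are \emph{separated} if they can be named $T$ and $T'$ such that, for some $i<t$, the set $T'\setminus T$ contains a voter of $N_i$ and the set $T\setminus T'$ contains two voters of $N_{i+1}\cup\dots\cup N_t$.
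\end{Definition}

\begin{Lemma}
\label{lem_lattice}
Let $N_1,\dots,N_t$ be an ordered partition of $N$. Let $\Lambda$ be a non-empty subset of $\{s(S):S\subsetneq N\}$ whose members all have the same coordinate sum and are componentwise congruent to each other modulo $2$. For each $p\in\Lambda$ let $\mathcal T_p$ be a family of pairwise separated coalitions $T$ with $s(T)=p$. Declare a coalition $S$ losing if and only if $s(S)\le p$ for some $p\in\Lambda$. This defines a complete simple game with at most $t$ types and dimension at least $\sum_{p\in\Lambda}\#\mathcal T_p$.
\end{Lemma}
\begin{proof}
The empty coalition is losing, and $N$ is winning because $p_t<n$ for all $p\in\Lambda$. No coordinate of $s(S)$ decreases when we add a voter or replace a voter by one from the same or an earlier class. So we have a complete simple game in which any two voters of the same class $N_j$ are equivalent.

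The members of $\mathcal T=\bigcup_p\mathcal T_p$ are losing. We check that they are pairwise separated. Let $T\in\mathcal T_p$ and $T'\in\mathcal T_{p'}$ with $p\ne p'$. Let $i$ be the first index with $p_i\ne p'_i$, say $p'_i>p_i$. Then $T'$ has more voters in $N_i$ than $T$. As the coordinate sums agree, there is an index $j>i$ with $p'_j<p_j$. In $N_{i+1}\cup\dots\cup N_j$ the coalition $T$ has $(p_j-p'_j)+(p'_i-p_i)\ge2$ more voters than $T'$, as required.

Now take any two distinct members $T,T'$ of $\mathcal T$, with $s(T)=p$ and $s(T')=p'$, possibly $p=p'$. We name them such that there are a voter $a\in(T'\setminus T)\cap N_i$ and distinct voters $b_1,b_2\in T\setminus T'$ in classes after $N_i$. Put
$$
  X=\big(T\setminus\{b_1,b_2\}\big)\cup\{a\},\qquad X'=\big(T'\setminus\{a\}\big)\cup\{b_1,b_2\}.
$$
Then $s(X)=p+e$ and $s(X')=p'-e$ for a vector $e\in\{-1,0,1\}^t$ with $e_i=1$ and $e_t=-1$. Suppose that $p+e\le p''$ for some $p''\in\Lambda$. All coordinates of $p''-p$ are even and at least $-1$, hence non-negative. Their sum is zero, so $p''=p$, which contradicts $e_i=1$. Thus $X$ is winning. The same argument with $-e_t=1$ shows that $X'$ is winning, and Lemma~\ref{lem_criterion} applies.
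\end{proof}

\begin{Example}
Let $n_1=4$, $n_2=8$, and $\Lambda=\{(3,5),(1,7)\}$. Form $\mathcal T_{(3,5)}$ by joining the four $3$-subsets of $N_1$ to four disjoint pairs in $N_2$, one pair each. Let $\mathcal T_{(1,7)}$ consist of the complements of these four coalitions. Both families are pairwise separated, so the game has dimension at least $8$.
\end{Example}

For two types we can build each family $\mathcal T_p$ as in the proof of \cite[Theorem 3.7]{kurz}. Summing over $\Lambda$ gains a factor of order $\sqrt n$. Making the weak class larger than the strong one by about $\log n$ voters gains another such factor.

\begin{Theorem}
\label{thm_two}
For all sufficiently large $n$,
$$
  \left(\frac14-o(1)\right)\cdot\frac{2^{n/2}}{\sqrt n}\le D_2(n)\le\sqrt8\cdot\frac{2^{n/2}}{\sqrt n}.
$$
\end{Theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop_upper}. For the lower bound put $\mu=\sqrt{2^n/n}$, $n_1=\lceil\log\mu\rceil$, $N_1=\{1,\dots,n_1\}$, and $N_2=N\setminus N_1$. Both classes have size $n/2+O(\log n)$. From $\mu\le2^{n_1}<2\mu$ we get $2^{n_2}>n\mu/2$, so that $2^{n_2}/n_2\ge(1-o(1))\mu$.

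For each integer $z$ with $|z|\le n^{3/5}$ put
$$
  k_1=\lfloor n_1/2\rfloor+2z,\qquad k_2=\lfloor n_2/2\rfloor-4z.
$$
For large $n$ the vectors $(k_1,k_1+k_2)$ form a set $\Lambda$ as in Lemma~\ref{lem_lattice}.

Following Graham and Sloane \cite{graham}, choose at least $\binom{n_2}{k_2}/n_2$ subsets of $N_2$ of size $k_2$ on which $\sigma$ is constant modulo $n_2$. Any two of them, $B\ne B'$, satisfy $\#(B\setminus B')\ge2$. Joining distinct sets of this kind to distinct $k_1$-subsets of $N_1$ gives at least $\min\big\{\binom{n_1}{k_1},\binom{n_2}{k_2}/n_2\big\}$ pairwise separated coalitions.

Let $\varphi(y)=\frac{2}{\sqrt{\pi n}}e^{-4y^2/n}$. By \eqref{eq_llt}, uniformly in $z$, this minimum is at least
$$
  (1-o(1))\,\mu\cdot\min\{\varphi(2z),\varphi(4z)\}=(1-o(1))\,\mu\,\varphi(4z).
$$
Since $\varphi$ is the normal density with variance $n/8$, comparison with the integral shows that $\sum_z\varphi(4z)=\frac14+o(1)$. Lemma~\ref{lem_lattice} completes the proof.
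\end{proof}

For $t\ge3$ large separated families are harder to find, because a middle class has to supply the strong voter for some pairs of coalitions and weak voters for others. We use power sums as checksums, again following \cite{graham}, and let different classes act in different directions of a plane over a finite field.

\begin{Lemma}
\label{lem_code}
Let $N_1,\dots,N_t$ be an ordered partition of $N$ with $t\ge2$, and let $k_1,\dots,k_t$ be integers with $2\le k_j\le n_j$. Let $M$ be an integer with
$$
  M\ge\binom{n_j}{k_j-1}\Big/k_j\quad\text{for all }j<t\qquad\text{and}\qquad M\ge\binom{n_t}{k_t-2}\Big/\binom{k_t}{2}.
$$
Then there are at least $\frac{1}{36n^2M}\prod_{j=1}^t\binom{n_j}{k_j}$ pairwise separated coalitions $T$ with $\#(T\cap N_j)=k_j$ for all $j$.
\end{Lemma}
\begin{proof}
By Bertrand's postulate there is a prime $\ell$ with $3n<\ell\le6n$. We regard the voters as distinct elements of $\mathbb F_\ell$. For a $k_j$-subset $A$ of $N_j$ define $f_j(A)\in\mathbb F_\ell^2$ by
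$$
  f_j(A)=\sigma(A)\cdot(1,-j)\quad\text{if }j<t,\qquad f_t(A)=\sum_{x\in A}\big(x,x^2\big).
$$

For $j<t$, two sets in the same fibre of $f_j$ that share $k_j-1$ voters are equal. Two sets in the same fibre of $f_t$ that share $k_t-2$ voters are equal as well. Indeed, the two remaining pairs have the same sum and the same sum of squares, hence the same product, so they are the roots of the same quadratic polynomial. Counting subsets of size $k_j-1$, respectively $k_t-2$, shows that every fibre of every $f_j$ has at most $M$ members. We can therefore choose maps $g_j$ from the $k_j$-subsets of $N_j$ to $\mathbb Z/M\mathbb Z$ such that $A\mapsto(f_j(A),g_j(A))$ is injective for each $j$.

For a coalition $T$ whose parts $T_j=T\cap N_j$ have sizes $k_j$ put
$$
  \Phi(T)=\sum_{j=1}^t\big(f_j(T_j),g_j(T_j)\big)\in\mathbb F_\ell^2\times\mathbb Z/M\mathbb Z.
$$
This group has at most $36n^2M$ elements, so some fibre of $\Phi$ has the required size. Let $T\ne T'$ lie in this fibre, and let $i$ be the first index with $T_i\ne T'_i$. Then $T'\setminus T$ contains a voter of $N_i$. It remains to show that $\delta=\sum_{j>i}\#(T_j\setminus T'_j)$ is at least $2$.

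If $\delta=0$, then $T$ and $T'$ differ only in $N_i$, contrary to the injectivity of $(f_i,g_i)$. If $\delta=1$, then outside $N_i$ they differ only in one class $N_j$, where $j>i$, $T_j\setminus T'_j=\{x\}$, and $T'_j\setminus T_j=\{y\}$. We obtain
$$
  f_i(T'_i)-f_i(T_i)=f_j(T_j)-f_j(T'_j)=
  \begin{cases}
    (x-y)\cdot(1,-j)&\text{if }j<t,\\
    (x-y)\cdot(1,x+y)&\text{if }j=t.
  \end{cases}
$$
The left-hand side is a multiple of $(1,-i)$, and $x\ne y$. So $\ell$ divides $j-i$ or $x+y+i$. This is impossible, since both are positive integers smaller than $3n$.
\end{proof}

\begin{Theorem}
\label{thm_t}
For every fixed $t\ge2$ there is a constant $c_t>0$ such that, for all sufficiently large $n$,
$$
  c_t\left(\frac{2^n}{n}\right)^{1-1/t}\le D_t(n)\le\left(\frac{4t\cdot2^n}{n}\right)^{1-1/t}.
$$
\end{Theorem}
\begin{proof}
By Proposition~\ref{prop_upper} only the lower bound remains. All implied constants may depend on $t$. Put $m=\lfloor(n-\log n)/t\rfloor$ and choose a partition with $n_1=\dots=n_{t-1}=m$ and $n_t=n-(t-1)m$. Then $n_j=n/t+O(\log n)$ for all $j$, and $2^{n_t}=O(n2^m)$.

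For each choice of $z_1,\dots,z_{t-1}\in\{0,1,\dots,\lfloor\sqrt n\rfloor\}$ put $z_0=0$, $z_t=-(z_1+\dots+z_{t-1})$, and
$$
  k_j=\lfloor n_j/2\rfloor+2z_j-2z_{j-1},\qquad p_j=k_1+\dots+k_j=\sum_{h\le j}\lfloor n_h/2\rfloor+2z_j
$$
for $1\le j\le t$. Since $k_j=n_j/2+O(\sqrt n)$, we have $2\le k_j<n_j$ for large $n$. The vectors $p$ then form a set $\Lambda$ as in Lemma~\ref{lem_lattice}, with $\#\Lambda\ge n^{(t-1)/2}$.

By \eqref{eq_llt}, each of $\binom{n_j}{k_j}$, $\binom{n_j}{k_j-1}$, and $\binom{n_j}{k_j-2}$ is $\Theta(2^{n_j}/\sqrt n)$. So Lemma~\ref{lem_code} applies with
$$
  M=O\big(2^m/n^{3/2}+2^{n_t}/n^{5/2}\big)=O\big(2^m/n^{3/2}\big).
$$
For each $p\in\Lambda$ it yields a family $\mathcal T_p$ of size
$$
  \Omega\left(\frac{2^n/n^{t/2}}{n^2\cdot 2^m/n^{3/2}}\right)=\Omega\left(\frac{2^{n-m}}{n^{(t+1)/2}}\right).
$$
Lemma~\ref{lem_lattice} gives $D_t(n)=\Omega(2^{n-m}/n)$, and $2^m\le(2^n/n)^{1/t}$ completes the proof.
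\end{proof}

In particular $D_t(n)>D_{t-1}(n)$ for large $n$. So Theorems~\ref{thm_two} and~\ref{thm_t} also hold for the maximum over games with exactly $t$ types.

We now drop the restriction on the number of types. In any simple game, the losing coalitions obtained from a fixed coalition by adding one voter can be covered by a single cut, see \cite{olsen}. In a complete simple game we may add two voters. The reason is that the losing pairs form a threshold graph, and the induction below is the usual decomposition of such graphs \cite{chvatal}.

\begin{Lemma}
\label{lem_pairs}
Let $C$ be a losing coalition of a complete simple game. Then a single cut covers all losing coalitions $T\supseteq C$ with $\#(T\setminus C)\le2$.
\end{Lemma}
\begin{proof}
Let $V$ be the set of voters $x\notin C$ for which $C\cup\{x\}$ is losing. We claim that for each $U\subseteq V$ there are integers $r_x$, $x\in U$, with $|r_x|\le\#U$ such that, for distinct $x,y\in U$, the coalition $C\cup\{x,y\}$ is losing if and only if $r_x+r_y<0$.

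This is trivial for $\#U\le1$. Otherwise choose distinct $x,y\in U$ with $x\sqsupset z\sqsupset y$ for all $z\in U$. If $C\cup\{x,y\}$ is losing, then so is $C\cup\{z,y\}$ for every $z\in U\setminus\{y\}$. In this case we apply induction to $U\setminus\{y\}$ and put $r_y=-\#U$. If $C\cup\{x,y\}$ is winning, then so is $C\cup\{x,z\}$ for every $z\in U\setminus\{x\}$. In this case we apply induction to $U\setminus\{x\}$ and put $r_x=\#U$. This proves the claim.

Use the claim for $U=V$. Take quota $8n$, weight $0$ on $C$, weight $4n+r_x\in[3n,5n]$ for $x\in V$, and weight $8n$ elsewhere. A coalition $S$ has weight less than $8n$ exactly if $S\setminus C$ is empty, is a single voter of $V$, or is a pair $\{x,y\}\subseteq V$ with $C\cup\{x,y\}$ losing. All these coalitions are losing, and they include those of the statement.
\end{proof}

\begin{Proposition}
\label{prop_upper_all}
We have $D(n)=O(2^n/n^{5/2})$.
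\end{Proposition}
\begin{proof}
Let $v$ be a complete simple game. Split $N$ into a set $N'$ of $h=\lfloor n/2\rfloor$ voters and its complement $N''$ such that $x\sqsupset y$ for all $x\in N'$ and $y\in N''$. Let $\mathcal D$ be the family given by Lemma~\ref{lem_tools}(b) for $N''$. Call a pair $(A,C)$ with $A\subseteq N'$ and $C\in\mathcal D$ \emph{critical} if $A\cup C$ is losing, but $A'\cup C$ is winning whenever $A\subseteq A'\subseteq N'$ and $\#(A'\setminus A)\ge3$.

If we fix $C$ and the residue of $\#A$ modulo $3$, then the sets $A$ in critical pairs form an antichain. By Lemma~\ref{lem_tools}(a), the number of critical pairs is at most
$$
  3\binom{h}{\lfloor h/2\rfloor}\cdot\frac{\gamma2^{n-h}}{(n-h)^2}=O\big(2^n/n^{5/2}\big).
$$
For each critical pair we take the cut that Lemma~\ref{lem_pairs} provides for $A\cup C$. We add one cut for each of the at most $2^h$ losing coalitions that contain $N''$.

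It remains to cover a maximal losing coalition $T=A\cup B$ with $A\subseteq N'$ and $B\subsetneq N''$. Choose $z\in N''\setminus B$ and $C\in\mathcal D$ with $C\subseteq B$ and $\#(B\setminus C)\le2$. The set $Y=(B\setminus C)\cup\{z\}\subseteq N''$ has at most three voters, and $A\cup C\cup Y=T\cup\{z\}$ is winning. This coalition stays winning when the voters of $Y$ are replaced by distinct voters of $N'\setminus A$. As $A\cup C\subseteq T$ is losing, the pair $(A,C)$ is critical, and its cut covers $T$.
\end{proof}

For the lower bound we decide at random which coalitions on a level set of $\sigma$ are losing. A union bound over all $2^{O(n^2)}$ weighted games would miss Proposition~\ref{prop_upper_all} by a factor of order $n$. We avoid this by counting only the sets of lightest coalitions that a weight vector can select.

Call $u\in\mathbb R^n$ \emph{generic} if the $2^n$ numbers $u(S)$ are distinct. The pigeonhole step in the next proof, which finds equal subset sums in a set of logarithmic size, is familiar from integer programming \cite{eisenbrand}.

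\begin{Lemma}
\label{lem_count}
Let $n$ be sufficiently large and $d=\lceil4\log n\rceil$. Let $\mathcal H=\{S\subseteq N:\sigma(S)=\tau\}$ for some integer $\tau$, and let $1\le k\le\min\{n^2,\#\mathcal H\}$. For generic $u$ let $Q_u$ consist of the $k$ members $S$ of $\mathcal H$ with the smallest values $u(S)$. Then there are at most $(n+1)^{4dn}$ different families $Q_u$.
\end{Lemma}
\begin{proof}
Put $P=(n+1)^d$. On a fixed family of at most $P$ coalitions, generic vectors induce at most $P^{2n}$ different linear orders. This follows from Lemma~\ref{lem_tools}(d), applied to the at most $\binom P2$ hyperplanes $u(S)=u(S')$.

Call two generic vectors equivalent if they induce the same order on the coalitions of size at most $d$. There are at most $P$ such coalitions, hence at most $P^{2n}$ equivalence classes. Fix a class $E$ and put $\mathcal F=\bigcup_{u\in E}Q_u$.

Suppose that $\mathcal F$ shatters a set $I$ of size $d$. On the subsets of $I$ the function $\sigma$ takes at most $dn+1$ values, and $2^d/(dn+1)>n^2\ge k$ for large $n$. So there are distinct sets $X_0,X_1,\dots,X_k\subseteq I$ with the same value of $\sigma$. All $u\in E$ order these sets in the same way. We may thus assume that $u(X_0)>u(X_j)$ for all $u\in E$ and all $j\ge1$. Since $I$ is shattered, there are $u\in E$ and $S\in Q_u$ with $S\cap I=X_0$. The $k$ coalitions $(S\setminus I)\cup X_j$ with $j\ge1$ belong to $\mathcal H$ and have smaller $u$-value than $S$. This contradicts $S\in Q_u$.

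Lemma~\ref{lem_tools}(c) now gives $\#\mathcal F\le P$. For $u\in E$ we have $Q_u\subseteq\mathcal F\subseteq\mathcal H$, so $Q_u$ consists of the first $k$ members of $\mathcal F$ in the order induced by $u$. Hence $E$ contributes at most $P^{2n}$ families, and the total is at most $P^{4n}$.
\end{proof}

\begin{Theorem}
\label{thm_all}
There are absolute constants $c,c'>0$ such that, for all sufficiently large $n$,
$$
  c\cdot\frac{2^n}{n^{5/2}\log^2n}\le D(n)\le c'\cdot\frac{2^n}{n^{5/2}}.
$$
\end{Theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop_upper_all}. For a uniformly random coalition $S$, the variance of $\sigma(S)$ is $\frac14\sum_{x\in N}x^2\le n^3/4$. By Chebyshev's inequality, for at least three quarters of all coalitions $\sigma(S)$ is within $n^{3/2}$ of its mean. This range contains at most $3n^{3/2}$ integers. So for some $\tau$ the family $\mathcal H=\{S:\sigma(S)=\tau\}$ satisfies
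$$
  \#\mathcal H\ge\frac{2^n}{4n^{3/2}}.
$$
For large $n$ we have $\#\mathcal H>1$, and therefore $0<\tau<\sigma(N)$.

Let $d=\lceil4\log n\rceil$ and $k=\lceil4dn\log(n+1)\rceil+2$. Then $k=O(n\log^2n)$, so Lemma~\ref{lem_count} applies for large $n$. Choose a subfamily $\mathcal R\subseteq\mathcal H$ uniformly at random. The probability that it contains one of the families $Q_u$ is at most $(n+1)^{4dn}2^{-k}\le\frac14$. The probability that $\#\mathcal R\ge\#\mathcal H/2$ is at least $\frac12$. So we can fix $\mathcal R$ with $\#\mathcal R\ge\#\mathcal H/2$ that contains no $Q_u$.

Let $v$ be the game in which $S$ is losing if and only if $\sigma(S)<\tau$ or $S\in\mathcal R$. Then $\emptyset$ is losing and $N$ is winning. A winning coalition has $\sigma(S)\ge\tau$. Adding a voter to it, or replacing a voter $y$ by a voter $x>y$, raises $\sigma$ above $\tau$ and so gives a winning coalition again. Thus $v$ is a complete simple game.

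Suppose that a cut $[q;w]$ of $v$ covers at least $k$ members of $\mathcal H$. Every covered coalition has strictly smaller weight than every uncovered one, and this remains true for a generic vector $u$ sufficiently close to $w$. Then all members of $Q_u$ are covered, hence losing. This means $Q_u\subseteq\mathcal R$, a contradiction. So every cut covers fewer than $k$ members of $\mathcal R$, and
$$
  \dim v\ge\frac{\#\mathcal R}{k}\ge\frac{2^n}{8n^{3/2}k}=\Omega\left(\frac{2^n}{n^{5/2}\log^2n}\right),
$$
as claimed.
\end{proof}

The dual game $v^*(S)=1-v(N\setminus S)$ has the same relation $\sqsupset$ as $v$. Its codimension, the least number of weighted games whose pointwise maximum is $v^*$, equals $\dim v$, see e.g.\ \cite{odwyer}. Theorems~\ref{thm_two}, \ref{thm_t}, and~\ref{thm_all} therefore also hold for the maximum codimension. We do not know the best constants in Theorems~\ref{thm_two} and~\ref{thm_t}, nor whether the factor $\log^2n$ in Theorem~\ref{thm_all} can be removed.

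\end{document}
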